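# Iteration Complexity of a Generic Interior-point Algorithm for Globally Uniquely Solvable Symmetric Cone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the generic kernel-based interior-point algorithm when monotonicity is replaced by the assumption that the problem has a unique solution for every right-hand side. If the cone is an orthant or a single second-order cone, the algorithm with exact line search needs $\mathcal O(\log\frac1\epsilon)$ iterations. Every other symmetric cone carries such a problem on which the algorithm, started on the central path, needs $\Omega(\epsilon^{-1/4})$ iterations. This lower bound holds for every kernel function with the barrier property and all step sizes in $(0,1]$ that do not increase the barrier function. With exact line search the count is always polynomial in $1/\epsilon$, and we give problems on which its exact exponent is arbitrarily close to $1$. We also show that $\frac12$ is the sharp worst-case exponent for the number of line segments needed to follow the central path in a fixed neighborhood. All constants depend on the problem and on the parameters.

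**Keywords** Linear complementarity problem · Globally uniquely solvable property · Interior-point algorithms · Kernel functions · Euclidean Jordan algebra

**Mathematics Subject Classification (2010)** 90C51 · 90C33

## 1 Introduction

Consider a Euclidean Jordan algebra $\mathcal J$ of rank $r$ with cone of squares $\mathcal K$, a linear map $M:\mathcal J\to\mathcal J$ and an element $q\in\mathcal J$. The symmetric cone linear complementarity problem asks for $x,s\in\mathcal K$ with

$$s=Mx+q,\qquad x\circ s=0.\tag{SCLCP}$$

The map $M$ is *monotone* if $\langle x,Mx\rangle\ge0$ for all $x$. It is *globally uniquely solvable* (GUS) if (SCLCP) has exactly one solution for every $q$ [9, 10].

Peng et al. [18] and Bai et al. [4] developed interior-point methods (IPMs) whose directions are defined by kernel functions. Vieira [22] extended them to symmetric cones, and Lesaja and Roos [14] to the monotone SCLCP. Kheirfam [11] introduced a kernel function with a doubly exponential barrier term and obtained the bound $\mathcal O(\sqrt r\log r\log\frac r\epsilon)$ for large updates. Lesaja et al. [15] treated Cartesian $P_*(\kappa)$ maps, which on an irreducible cone are just the monotone maps. Chua and Yi [6] proved global convergence of a continuation method for another nonmonotone class.

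The numerical example in [11] lies outside the theory of that paper: its matrix, as printed, gives $z^TMz=-0.2143$ for $z=(0,3,0,0,0,-2)^T$. The algorithm is nevertheless reported to solve it. That example is posed on an orthant, where unique solvability can take the place of monotonicity. Indeed, a GUS matrix is a $P$-matrix [19], every $P$-matrix is a $P_*(\kappa)$-matrix for some $\kappa$ [12], and so the algorithm needs $\mathcal O(\log\frac1\epsilon)$ iterations [13]. The dependence of IPMs on $\kappa$ was recently improved by Ma et al. [16].

Motivated by this example, we ask on which symmetric cones unique solvability is enough. We prove the following, with constants that depend on the problem and on the parameters.

- On every GUS problem the algorithm is well defined. With exact line search it stops after $\mathcal O(\epsilon^{-N})$ iterations for some $N$ depending on the problem (Theorem 16).
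- With exact line search, a bound $\mathcal O(\log\frac1\epsilon)$ holds for all GUS problems over $\mathcal K$ if and only if $\mathcal K$ is an orthant or a single second-order cone. Every other cone, including the cone of positive semidefinite $3\times3$ matrices, carries a GUS problem requiring $\Omega(\epsilon^{-1/4})$ iterations from a central starting point. No step sizes in $(0,1]$ that do not increase the barrier function can avoid this (Theorem 17).
- On an explicit GUS problem with $3k+1$ variables, exact line search needs $\Theta(\epsilon^{-\gamma_k})$ iterations, where $\gamma_k=1-3/2^{k+1}$ (Theorem 18).
- The central path of a GUS problem can always be followed, in a fixed neighborhood, by $\mathcal O(\epsilon^{-\gamma})$ line segments with $\gamma<\frac12$. The number $\frac12$ cannot be lowered (Corollary 19).

The lower bounds of Todd and Ye [21] and Allamigeon et al. [1] concern growth with the dimension, on linear programs that are each solved in $\mathcal O(\log\frac1\epsilon)$ iterations. Ours concern one fixed problem as $\epsilon\to0$. We know of no earlier bound of this kind for GUS problems.

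Several of our tools come from earlier work. Counting segments follows [1, 2], and measuring the path in the barrier metric follows [17]. The chain of repeated square roots is modeled on the examples of Sturm [20]. The matrix pencil used for second-order cones appears in the study of the GUS property by Yang and Yuan [23].

Section 2 collects facts on Jordan algebras. Sections 3 and 4 describe the central path and the algorithm. Section 5 constructs the hard problems, and Section 6 contains the upper and lower estimates. The complexity results are derived in Section 7, and Section 8 concludes.

## 2 Euclidean Jordan Algebra

The facts below can be found in [7] and [10]. We write $e$ for the identity, $\langle x,s\rangle=\operatorname{tr}(x\circ s)$, $\|\cdot\|$ for the induced norm, and $x\preceq s$ for $s-x\in\mathcal K$. The positive and negative parts of $x$ are $x^+$ and $x^-$. The rank of an element is the number of its nonzero eigenvalues. The algebra of real symmetric $2\times2$ matrices is denoted by $\mathbb S^2$; its cone is the three-dimensional second-order cone.

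The cone $\mathcal K$ is self-dual. For $x,s\in\mathcal K$, the conditions $\langle x,s\rangle=0$ and $x\circ s=0$ are equivalent, and they imply $\operatorname{rank}x+\operatorname{rank}s\le r$.

The quadratic representation $P(w)$ maps $\mathcal K$ into itself. For $w\in\operatorname{int}\mathcal K$ it is a positive definite, rank-preserving automorphism of $\mathcal K$. Moreover,

$$P(w)^{1/2}=P(w^{1/2}),\qquad (P(w)x)^{-1}=P(w)^{-1}x^{-1},\qquad \det(P(w)x)=\det(w)^2\det x.$$

Inversion reverses the order on $\operatorname{int}\mathcal K$ and has derivative $-P(x)^{-1}$. For an idempotent $f$, the map $P(f)$ is the orthogonal projection onto the subalgebra $\mathcal J(f,1)=\{x:f\circ x=x\}$.

Let $e_1,\dots,e_r$ be a Jordan frame with Peirce spaces $\mathcal J_{ij}$. If $\mathcal J_{ij}=\{0\}$ for all $i<j$, then $\mathcal K$ is an orthant. Otherwise, after renumbering, there is $u\in\mathcal J_{12}$ with $u^2=e_1+e_2$. A cone of rank at most two is an orthant or a second-order cone.

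**Lemma 1** (Lemma 3.2 in [8]) *For $x,s\in\operatorname{int}\mathcal K$ there is a unique $w\in\operatorname{int}\mathcal K$, the Nesterov–Todd scaling point, with $x=P(w)s$.*

**Lemma 2** *Let $f$ be an idempotent, $p\in\mathcal J(f,1)$ a primitive idempotent, and $0<y\le1$. Suppose that $x\in\mathcal K$ satisfies*

$$P(f)x\succeq(f-p)+yp+\zeta,$$

*where $\zeta\in\mathcal J(f,1)$, $\langle\zeta,p\rangle=0$ and $\|\zeta\|^2<y$. Then $\operatorname{rank}x\ge\operatorname{rank}f$.*

*Proof* Put $g=(f-p)+y^{-1/2}p$. On the orthogonal complement of $p$, the eigenvalues of $P(g)$ belong to $\{0,1,y^{-1/2}\}$. Hence $\|P(g)\zeta\|<1$. Since

$$P(g)x=P(g)P(f)x\succeq f+P(g)\zeta,$$

the element $P(g)x$ is positive definite in $\mathcal J(f,1)$. It is the limit, as $t\downarrow0$, of the elements $P(g+t(e-f))x$, all of which have the rank of $x$. The rank cannot increase in the limit. □

## 3 The Central Path

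A pair $(x,s)\in\mathcal K\times\mathcal K$ is *complementary* if $x\circ s=0$. We call a difference of two complementary pairs a *secant*. Real multiples of secants are secants, and if $(x,s)$ is a secant then so is $(s,x)$. For a secant $(x,s)=(x',s')-(x'',s'')$ we have, as in [9],

$$\langle x,s\rangle=-\langle x',s''\rangle-\langle x'',s'\rangle\le0,\quad\text{and equality implies }x\circ s=0.\tag{1}$$

Clearly (SCLCP) has at most one solution for every $q$ if and only if

$$(x,Mx)\text{ is not a secant for any }x\ne0.\tag{2}$$

A pair $(x,s)\in\mathcal K\times\mathcal K$ is *feasible* if $s=Mx+q$, and *strictly feasible* if in addition $x,s\in\operatorname{int}\mathcal K$. For $\mu>0$, a *$\mu$-center* is a strictly feasible pair with $s=\mu x^{-1}$. A $0$-center is a solution of (SCLCP). For a strictly feasible pair with scaling point $w$ we put

$$v=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu},\qquad \overline M=P(w)^{1/2}MP(w)^{1/2}.\tag{3}$$

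Given $d\in\mathcal J$, the scaled and unscaled directions are defined by

$$d_s=\overline Md_x,\qquad d_x+d_s=d,\tag{4}$$

$$\Delta x=\sqrt\mu\,P(w)^{1/2}d_x,\qquad \Delta s=\sqrt\mu\,P(w)^{-1/2}d_s.\tag{5}$$

**Lemma 3** *Assume (2).*

(i) *$I+\overline M$ is nonsingular for every $w\in\operatorname{int}\mathcal K$.*

(ii) *For every $q$ and every $\mu\ge0$ there is exactly one $\mu$-center. In particular, (2) is equivalent to the GUS property.*

(iii) *Feasible pairs with bounded $\langle x,s\rangle$ form a bounded set. Feasible pairs with $\langle x,s\rangle\to0$ converge to the solution.*

*Proof* (i) Let $\overline Mz=-z$. The pair $(z,-z)=(z^+,z^-)-(z^-,z^+)$ is a secant, and the map $(P(w)^{1/2},P(w)^{-1/2})$ preserves complementary pairs. Thus $(x,Mx)$ is a secant for $x=P(w)^{1/2}z$, and $z=0$.

(ii) Let $(x,s)$ and $(x',s')$ be $\mu$-centers with $\mu>0$. Choose $w$ with $x=P(w)s'$. Taking inverses gives $x'=P(w)s$. Hence $(I+P(w)M)(x-x')=0$, and $x=x'$ by (i).

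For existence, let $\mu\ge0$ and use the usual smoothed normal map

$$F_\mu(z)=\tfrac12\big(\sqrt{z^2+4\mu e}-z\big)-\tfrac12M\big(\sqrt{z^2+4\mu e}+z\big).$$

A solution of $F_\mu(z)=q$ gives a $\mu$-center with $x-s=z$, so $F_\mu$ is injective. The map $F_0$ is positively homogeneous and vanishes only at $0$, and $F_\mu-F_0$ is bounded. Hence $F_\mu$ is proper and has closed range. Its range is open by invariance of domain, so $F_\mu$ is onto.

(iii) An unbounded sequence would give, after normalization, a nonzero solution for $q=0$. If $\langle x,s\rangle\to0$, every limit point is a solution. □

From now on $M$ is GUS. For $C>1$, let $\mathcal N_C(\mu)$ be the set of strictly feasible pairs with

$$C^{-1}\mu x^{-1}\preceq s\preceq C\mu x^{-1}.\tag{6}$$

Equivalently, the eigenvalues of $v^2$ lie in $[1/C,C]$. On this set $\langle x,s\rangle\le rC\mu$. By Lemma 3(iii) and (6), the triples $(x,s,\mu)$ with $(x,s)\in\mathcal N_C(\mu)$ form a compact set when $\mu$ ranges over a compact subinterval of $(0,\infty)$.

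Let $L_C(\epsilon)$ be the least number of segments of a polygonal line in $\bigcup_{\mu>0}\mathcal N_C(\mu)$ that joins the $1$-center to a pair with $\langle x,s\rangle\le\epsilon$. Each of the customary wide neighborhoods is contained in such a union. Thus $L_C(\epsilon)$ bounds from below the number of steps of any method whose straight steps stay in that neighborhood, whatever its directions.

## 4 Algorithm

In this paper a *kernel function* is a twice continuously differentiable function $\psi$ on $(0,\infty)$ with

$$\psi(1)=\psi'(1)=0,\qquad\psi''>0,\qquad\lim_{t\downarrow0}\psi(t)=\infty,\qquad t\psi''(t)+\psi'(t)\ge0.\tag{7}$$

The last condition is used only for upper bounds. The class contains the logarithmic kernel and the eligible kernels of [4]. By Lemma 8 in [11], it also contains

$$\psi(t)=\frac{t^2-1}2+\frac{\exp(p_1(f(t)-1))-1}{p_1p_2},\qquad f(t)=\exp\Big(\frac{4p_2}\pi\cot\frac{\pi t}{1+t}\Big),\qquad p_1,p_2\ge1.$$

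The barrier function is $\Psi(v)=\operatorname{tr}\psi(v)$.

**Algorithm** Generic IPM for SCLCP [11, 14]

```
Input: ε > 0, 0 < θ < 1, τ > 0, μ⁰ > 0,
       a strictly feasible pair (x⁰, s⁰) with Ψ(v⁰) ≤ τ
x := x⁰;  s := s⁰;  μ := μ⁰
while rμ ≥ ε do
    μ := (1 − θ)μ
    while Ψ(v) > τ do
        solve (4) with d = −ψ′(v) and obtain Δx, Δs from (5)
        choose an admissible step size α
        x := x + αΔx;  s := s + αΔs
```

A step size is *admissible* if $0<\alpha\le1$, the new pair is strictly feasible, and its scaled vector $v_+$ satisfies $\Psi(v_+)\le\Psi(v)$. *Exact line search* selects an admissible $\alpha$ that minimizes $\Psi(v_+)$. We count inner iterations. By Lemma 3, starting points exist and the direction is always defined.

Before a $\mu$-update we have $\Psi(v)\le\tau$, and the update multiplies $v$ by $(1-\theta)^{-1/2}$. Admissible steps do not increase $\Psi$. Hence there is a constant $C$ such that every iterate lies in $\mathcal N_C(\mu)$ for the current $\mu$. In particular, $\Psi(v)$ and $\|\psi'(v)\|$ are bounded.

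Implied constants may depend on $\mathcal J,M,q,\psi,\theta,\tau,\mu^0$ and $C$. They never depend on $\mu$, on $\epsilon$ or on the step sizes. We write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if $A=\Theta(B)$.

## 5 Properties of the New Problems

### 5.1 Some Technical Results

For positive definite $X,S\in\mathbb S^2$ put $\phi(S)=S_{12}/S_{22}$. Direct expansion gives

$$\langle X,S\rangle=X_{11}\frac{\det S}{S_{22}}+S_{22}\frac{\det X}{X_{11}}+X_{11}S_{22}\Big(\frac{X_{12}}{X_{11}}+\phi(S)\Big)^2.\tag{8}$$

All three terms are nonnegative. We use $\phi$ to measure how far the iterates travel along the curved boundary of the cone.

**Lemma 4** *Let $\mathbb S^2$ be a factor of $\mathcal J$ and $(x,s)\in\mathcal N_C(\mu)$. Let $X,S,\Delta S,D_S$ be the components of $x,s,\Delta s,d_s$ in this factor. Then*

$$|\Delta S_{12}-\phi(S)\Delta S_{22}|\le C\sqrt{rS_{22}\,\mu/X_{11}}\;\|D_S\|.$$

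*Proof* Let $V$ and $W$ be the components of $v$ and $w$. Then

$$S=\sqrt\mu\,W^{-1/2}VW^{-1/2},\qquad \Delta S=\sqrt\mu\,W^{-1/2}D_SW^{-1/2},\qquad V\succeq C^{-1/2}I.$$

Therefore $|\eta^T\Delta S\,\xi|\le\sqrt C\,\|D_S\|(\eta^TS\eta)^{1/2}(\xi^TS\xi)^{1/2}$ for all vectors $\eta,\xi$. Take $\eta=(0,1)^T$ and $\xi=(1,-\phi(S))^T$. By (8), $\xi^TS\xi=\det S/S_{22}\le rC\mu/X_{11}$. □

Our building block is

$$X=\begin{pmatrix}a&b\\b&c\end{pmatrix},\qquad S(X,h)=\begin{pmatrix}-2b-h&a+b\\a+b&1+c\end{pmatrix}.\tag{9}$$

Near complementarity, it turns the input $h$ into its square root.

**Lemma 5** *Let $X$ and $S=S(X,h)$ be positive definite. Suppose that, along a sequence with $\mu\to0$,*

$$X\to0,\qquad\langle X,S\rangle=\mathcal O(\mu),\qquad h>0,\qquad\mu=\mathcal O(h^2).$$

*Then $a\sim S_{12}\sim\sqrt h$ and $S_{22}\to1$.*

*Proof* Clearly $S_{22}\to1$ and $\phi:=\phi(S)\to0$. From $S_{11}>0$ we get $h<2|b|$. Since $b^2<ac$, this gives $\mu=\mathcal O(ac)=o(a)$. By (8),

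$$b=-a\phi+\mathcal O(\sqrt{\mu a}),\qquad S_{11}=S_{22}\phi^2+\mathcal O(\mu/a).$$

The first relation gives $b=o(a)$. Hence $h=o(a)$ and $\phi\sim S_{12}\sim a$. Consequently

$$h=-2b-S_{11}=(1+o(1))a^2+\mathcal O\big(\sqrt{\mu a}+\mu/a\big).$$

Finally, $\sqrt{\mu a}=\mathcal O(h\sqrt a)=o(h)$ and $\mu/a=\mathcal O(h^2/a)=o(h)$. □

Suppose that $\mathcal J$ has a factor $\mathbb R$ in which the equation $s=Mx+q$ states that the components of $x$ and $s$ are equal. Denote their common value by $y$. Let $\mathcal T_C(\mu)$ be the set of strictly feasible pairs with

$$\langle x,s\rangle\le C\mu,\qquad y^2\ge\mu/C.$$

On this set $y\asymp\sqrt\mu$. Also $\mathcal N_C(\mu)\subseteq\mathcal T_{rC}(\mu)$.

**Definition 6** Let $0<\sigma\le\frac12$. A GUS problem with such a factor $\mathbb R$ is *slow of order $\sigma$* if $\mathcal J$ also has a factor $\mathbb S^2$ with the following property. There is $\nu>0$ such that, for every $C$, uniformly on $\mathcal T_C(\mu)$ as $\mu\to0$, the components in this factor satisfy

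$$X_{11}\sim S_{12}\sim\nu y^\sigma,\qquad S_{22}\to1.\tag{10}$$

### 5.2 A Chain of Second-order Cones

For $k\ge1$ let $\mathcal J=\mathbb R\times(\mathbb S^2)^k$ and $x=(y,X_1,\dots,X_k)$, where $X_j$ has entries $a_j,b_j,c_j$ as in (9). Put $a_0=y$. The problem $(\mathrm P_k)$ is defined by

$$Mx+q=\big(y,\;S(X_1,a_0),\;\dots,\;S(X_k,a_{k-1})\big).$$

For a displacement with $\Delta s=M\Delta x$, its $j$th block satisfies

$$\langle\Delta X_j,\Delta S_j\rangle=2(\Delta b_j)^2+(\Delta c_j)^2-\Delta a_j\Delta a_{j-1}.\tag{11}$$

**Lemma 7** *The map of $(\mathrm P_k)$ is GUS. Uniformly on $\mathcal T_C(\mu)$ as $\mu\to0$, we have $a_j\sim y^{2^{-j}}$ for $j=1,\dots,k$. The problem is slow of order $2^{-k}$.*

*Proof* Let $(\Delta x,M\Delta x)$ be a secant. Then each of its blocks is a secant, and (1) gives $\Delta y=0$.

Suppose that $\Delta a_{j-1}=0$. By (1) and (11), $\Delta b_j=\Delta c_j=0$ and $\Delta X_j\circ\Delta S_j=0$. The off-diagonal entry of this product is $(\Delta a_j)^2/2$, so $\Delta X_j=0$. By induction $\Delta x=0$, which proves (2).

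Since $q\in\mathcal K$, the solution has $x=0$. By Lemma 3(iii), $x\to0$ uniformly on $\mathcal T_C(\mu)$. Now apply Lemma 5 with $h=a_{j-1}$ for $j=1,\dots,k$ in turn. At each stage $a_{j-1}=\Omega(y)$, so $\mu=\mathcal O(h^2)$. □

### 5.3 A Problem on an Arbitrary Cone

The proof of Lemma 7 uses a block triangular structure, which an irreducible cone does not have. We replace it by a count of ranks.

Let $r\ge3$ and let $\mathcal K$ not be an orthant. Choose $e_1,\dots,e_r$ and $u$ as in Section 2, and put

$$n=u+e_4+\dots+e_r,\qquad\kappa=\frac1{6r}.$$

Write each $x\in\mathcal J$ as $x=ae_1+z$ with $\langle z,e_1\rangle=0$, and let $y=\langle x,e_3\rangle$. The problem $(\mathrm P_{\mathcal K})$ is defined by

$$Mx=z+an-\big(\langle z,n\rangle+\kappa y\big)e_1,\qquad q=e_2+e_4+\dots+e_r.\tag{12}$$

**Lemma 8** *The map (12) is GUS.*

*Proof* Suppose that $(x,Mx)=(x',s')-(x'',s'')$ is a secant with $x\ne0$. By (1),

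$$\langle x,Mx\rangle=\|z\|^2-\kappa ay\le0.$$

If $z=0$, equality holds and (1) gives $x\circ Mx=0$. This is impossible, because then $x\circ Mx=a^2u/2\ne0$.

Hence $z\ne0$ and $ay>0$. After multiplying the secant by a real number, we may assume that $a=1$. Then $\|z\|^2\le\kappa y$. Since $y\le\|z\|$, we also have $0<y\le\kappa$.

First let $f_1=e_1+e_3$. Then

$$P(f_1)x'\succeq P(f_1)x=e_1+ye_3+\zeta_1,\qquad\zeta_1=P(f_1)(z-ye_3).$$

Here $\langle\zeta_1,e_3\rangle=0$ and $\|\zeta_1\|^2\le\kappa y<y$. By Lemma 2, $\operatorname{rank}x'\ge2$.

Next let $f_\pm=(e_1+e_2\pm u)/2$. Then $f_+,f_-,e_3,\dots,e_r$ is a Jordan frame, and $u=f_+-f_-$. The idempotent $f_2=e-f_-$ has rank $r-1$ and satisfies $P(f_2)n=f_2-e_3$. Therefore

$$P(f_2)s'\succeq P(f_2)Mx=(f_2-e_3)+ye_3+\zeta_2,$$

where

$$\zeta_2=P(f_2)\big(z-ye_3-(\langle z,n\rangle+\kappa y)e_1\big).$$

We have $\langle\zeta_2,e_3\rangle=0$. Since $\|n\|^2=r-1$,

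$$\|\zeta_2\|^2\le\big(2+\sqrt{r-1}\big)^2\|z\|^2\le5r\kappa y<y.$$

By Lemma 2, $\operatorname{rank}s'\ge r-1$. Thus $\operatorname{rank}x'+\operatorname{rank}s'>r$, which contradicts $x'\circ s'=0$. □

The span $\mathcal J'$ of $u,e_1,\dots,e_r$ is a subalgebra of rank $r$, isomorphic to $\mathbb S^2\times\mathbb R^{r-2}$. It contains $q$ and is invariant under $M$. On its orthogonal complement, $M$ is the identity.

**Lemma 9** *The restriction of $(\mathrm P_{\mathcal K})$ to $\mathcal J'$ is slow of order $\frac12$.*

*Proof* The restriction inherits (2). Write $x=ae_1+bu+ce_2+ye_3+\sum_{i\ge4}x_ie_i$. The $e_3$-component of $s$ is $y$. Its $\mathbb S^2$-component is $S(X,h)$ with

$$h=\kappa y+\sum_{i\ge4}x_i.$$

The remaining components are $s_i=1+x_i+a\ge1$. On $\mathcal T_C(\mu)$ this gives $x_i\le C\mu$, and hence $h\sim\kappa y$. Since $q\in\mathcal K$, we again have $x\to0$. Lemma 5 yields (10) with $\nu=\sqrt\kappa$. □

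## 6 Analysis of the Algorithm

### 6.1 Upper Estimates

The first lemma is the step-size argument of [4, 13], with the size of the direction left as a parameter.

**Lemma 10** *Let $H\ge1$, and suppose that $\|d_x\|^2+\|d_s\|^2\le H$ throughout an inner loop. With exact line search, the loop has $\mathcal O(H)$ iterations.*

*Proof* Let $\alpha=\alpha_0/H$, where $\alpha_0\le1/(2\sqrt C)$. The eigenvalues of $v$, $v+\alpha d_x$ and $v+\alpha d_s$ lie in $[1/(2\sqrt C),2\sqrt C]$. In particular, the new pair is strictly feasible. By the last condition in (7) and [22, Theorem 4.3.2 and Proposition 5.9.3],

$$\Psi(v_+)\le\tfrac12\big(\Psi(v+\alpha d_x)+\Psi(v+\alpha d_s)\big).$$

Let $h_0$ be the maximum of $\psi''$ on the above interval. The function $h_0t^2/2-\psi(t)$ is convex there, and so is the corresponding trace function [3]. Since $d=-\psi'(v)$, it follows that

$$\Psi(v_+)-\Psi(v)\le-\frac\alpha2\|d\|^2+\frac{h_0}4\alpha^2H=-\frac{\alpha_0}H\Big(\frac{\|d\|^2}2-\frac{h_0\alpha_0}4\Big).$$

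While $\Psi(v)>\tau$, the norm $\|d\|$ is bounded away from zero. For a sufficiently small constant $\alpha_0$, this step is therefore admissible and decreases $\Psi$ by $\Omega(1/H)$. Exact line search does at least as well, and $\Psi$ is bounded at the start of the loop. □

The central path is smooth, by Lemma 3(i) and the implicit function theorem. Put $\dot x=\mu\,dx/d\mu$ and $\dot s=\mu\,ds/d\mu$. Differentiating $s=\mu x^{-1}$ shows that $(\dot x,\dot s)$ is the direction (4)–(5) for $d=e$, with $w=x/\sqrt\mu$. For this direction define

$$\ell(\mu)^2=\|d_x\|^2+\|d_s\|^2=r-\frac{2\langle\dot x,\dot s\rangle}\mu.\tag{13}$$

**Lemma 11** *For every $C>1$,*

$$L_C(\epsilon)\le1+\frac2{\log C}\int_{\epsilon/r}^1\ell(\mu)\frac{d\mu}\mu.$$

*Proof* We have $d_x=P(x)^{-1/2}\dot x$ and $d_s=P(s)^{-1/2}\dot s$. Hence

$$-\ell x\preceq\dot x\preceq\ell x,\qquad-\ell s\preceq\dot s\preceq\ell s.$$

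Divide the path into arcs on which the integral is at most $\frac12\log C$. Let $(x,s)$ be the $\mu$-center at one end of an arc. Pair the above inequalities with elements of $\mathcal K$ and integrate. This shows that every point $(x',s')$ of the arc satisfies

$$C^{-1/2}x\preceq x'\preceq C^{1/2}x,\qquad C^{-1/2}s\preceq s'\preceq C^{1/2}s.$$

By convexity the same holds on the chord. Since $s=\mu x^{-1}$ and inversion reverses order, the chord lies in $\mathcal N_C(\mu)$. □

**Lemma 12** *Let $\mathcal K$ be an orthant or a second-order cone, and let $M$ be GUS. There is a constant $\chi$ such that, for every $w\in\operatorname{int}\mathcal K$, the solution of (4) satisfies*

$$\|d_x\|^2+\|d_s\|^2\le\chi\|d\|^2.$$

*Proof* On an orthant, $M$ is a $P_*(\kappa)$-matrix for some $\kappa$ [12, 19]. Thus

$$\langle d_x,d_s\rangle\ge-4\kappa\sum_i\max\{(d_x)_i(d_s)_i,0\}\ge-\kappa\|d\|^2,$$

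and we may take $\chi=1+2\kappa$.

Now let $r=2$, and put $\hat x=\operatorname{tr}(x)e-x$. This map is a linear involution that preserves $\mathcal K$. It satisfies $x\circ\hat x=\det(x)e$ and

$$\det(s-\lambda\hat x)=\det s-\lambda\langle x,s\rangle+\lambda^2\det x.\tag{14}$$

*Step 1: four kinds of secants.* The pair $(x,s)$ is a secant in each of the following cases.

(a) $x\in\mathcal K$ and $-s\in\mathcal K$. Here $(x,s)=(x,0)-(0,-s)$.

(b) $\det x=0$ and $\langle x,s\rangle<0$. After a change of sign, $x\in\mathcal K$. For large $t$, the element $t\hat x-s$ has positive trace and positive determinant. Then $(x,s)=(x,t\hat x)-(0,t\hat x-s)$.

(c) $\det x\le0$ and $s=t\hat x$ with $t>0$. Here $\det x^\pm=0$ and $(x,s)=(x^+,t\widehat{x^+})-(x^-,t\widehat{x^-})$.

(d) $\det x<0$ and (14) has two positive roots $\lambda_1<\lambda_2$. Put $n_i=s-\lambda_i\hat x$. Then $\det n_i=0$ and $\langle\hat n_1,n_2\rangle=-\det(n_1-n_2)>0$. After a change of sign, both $n_i$ lie in $\mathcal K$, and

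$$(\lambda_2-\lambda_1)(x,s)=(\hat n_1,\lambda_2n_1)-(\hat n_2,\lambda_1n_2).$$

Also $(x,0)=(x^+,0)-(x^-,0)$ is a secant, so $M$ is invertible.

*Step 2: a limiting direction.* Suppose that no $\chi$ exists. Then there are scaling points $w_i$ and solutions of (4) with $(d_x,d_s)\to(z,-z)$, where $\|z\|=1$. Put

$$B(x)=\langle x,Mx\rangle,\qquad D(x)=\det x\,\det(Mx).$$

Let $x_i$ be the unit vector in the direction of $P(w_i)^{1/2}d_x$. Scaling preserves the inner product and the product of the determinants. Hence

$$B(x_i)<0,\qquad D(x_i)/B(x_i)^2\to(\det z)^2\in[0,\tfrac14].$$

Passing to a subsequence, let $x_i\to x$ and $s=Mx$. Then $B(x)\le0$ and $0\le4D(x)\le B(x)^2$.

*Step 3: the case $B(x)<0$.* By (b), applied to $(x,s)$ and $(s,x)$, we have $D(x)>0$. By (a), the two determinants cannot both be positive, so both are negative. Then (14) has real positive roots, and by (d) they coincide. Let $t$ be the double root, and define

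$$Ax'=Mx'-t\hat x',\qquad m=Ax.$$

Then $\det m=0$ and $\langle m,x\rangle=0$. By (c), $m\ne0$.

For $x'$ near $x$, the polynomial (14) of the pair $(x',Mx')$ is negative at $0$ and for large $\lambda$. By (d), it cannot be positive at $t$. Thus $x$ is a local maximizer of $x'\mapsto\det(Ax')$. Differentiation gives $\langle\hat m,Ax'\rangle=0$ for all $x'$, so $A$ is singular.

Let $Ag=0$ with $g\ne0$. By (c), $\det g>0$, and hence $\langle m,g\rangle\ne0$. For $x'=x+\eta g$ we have $Ax'=m$, and so

$$\det(Mx'-\lambda\hat x')=-(\lambda-t)\eta\langle m,g\rangle+(\lambda-t)^2\det x'.$$

For small $\eta\ne0$ this polynomial has two distinct positive roots. By (d), this contradicts (2).

*Step 4: the case $B(x)=0$.* Now $D(x)=0$. If both determinants vanished, $s$ would be a nonzero multiple of $\hat x$, which is excluded by (a) and (c). So exactly one vanishes. Exchanging the roles of $(x,M)$ and $(s,M^{-1})$ if necessary, assume that $\det x=0\ne\det s$.

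The gradient of $\det$ at $x$ is $\hat x\ne0$. Hence there are $\tilde x_i$ with $\det\tilde x_i=0$ and $\|x_i-\tilde x_i\|=\mathcal O(|\det x_i|)$. By (b), $B(\tilde x_i)\ge0$. Therefore

$$0<-B(x_i)=\mathcal O(|\det x_i|)=\mathcal O(|D(x_i)|)=\mathcal O(B(x_i)^2).$$

This contradicts $B(x_i)\to0$. □

In the sequel, $\gamma_k=1-3/2^{k+1}$.

**Lemma 13** *For $(\mathrm P_k)$, let $(x,s)\in\mathcal N_C(\mu)$ with $\mu=\mathcal O(1)$, and let $\|d\|=\mathcal O(1)$. Then*

$$\|d_x\|^2+\|d_s\|^2=\mathcal O(\mu^{-\gamma_k}).$$

*Proof* By compactness we may assume that $\mu$ is small. Lemma 7 then gives $a_j\asymp\mu^{2^{-j-1}}$. In particular, $a_{j-1}\asymp a_j^2$ and $\mu=\mathcal O(a_j^3)$ for $j\ge1$.

In the factor $\mathbb R$, the components of $d_x$ and $d_s$ are equal, and so both are bounded. Thus $\Delta a_0=\mathcal O(\sqrt\mu)=\mathcal O(a_0)$.

Let $\ell_j^2$ be the contribution of block $j$ to $\|d_x\|^2+\|d_s\|^2$, and let $d_j$ be the component of $d$ in that block. By (11),

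$$E_j^2:=\mu\ell_j^2+4(\Delta b_j)^2+2(\Delta c_j)^2=\mu\|d_j\|^2+2\Delta a_j\Delta a_{j-1}.$$

In block $j$ we have $\Delta a_j=(\Delta S_{12}-\phi\,\Delta S_{22})-\Delta b_j+\phi\,\Delta c_j$. Lemma 4 therefore gives $\Delta a_j=\mathcal O(E_j/\sqrt{a_j})$.

Assume inductively that $\Delta a_{j-1}=\mathcal O(a_{j-1})$. Then $E_j^2=\mathcal O(a_j^3+E_ja_j^{3/2})$. It follows that $E_j=\mathcal O(a_j^{3/2})$ and $\Delta a_j=\mathcal O(a_j)$, which completes the induction. Finally,

$$\ell_j^2\le E_j^2/\mu=\mathcal O(a_k^3/\mu)=\mathcal O(\mu^{-\gamma_k}).\qquad\square$$

### 6.2 Lower Estimates

**Lemma 14** *On a problem that is slow of order $\sigma$, the algorithm needs $\Omega(\epsilon^{-(1-3\sigma/2)})$ iterations. This holds for every starting point and every choice of admissible step sizes.*

*Proof* We may assume that the algorithm stops. The component $t=y/\sqrt\mu$ of $v$ stays in $[C^{-1/2},C^{1/2}]$. A $\mu$-update multiplies it by $\beta=(1-\theta)^{-1/2}$. In the factor $\mathbb R$ we have $d_x=d_s$, so an inner iteration replaces $t$ by

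$$t_+=t-\tfrac\alpha2\psi'(t).\tag{15}$$

*Step 1: a run of steps with bounded total step size.* Fix an integer $T$ with $\beta^{T/2}>C$, and put $\omega=\beta^{1/8}$. In one of the last $T$ outer iterations, the inner loop divides $t$ by at least $\beta^{1/2}=\omega^4$. Otherwise $t$ would grow by a factor exceeding $C$. We fix this loop, in which $\mu\asymp\epsilon$, and denote the successive values of $t$ by $t_0,t_1,\dots$. Define

$$[\underline t,\overline t]=\begin{cases}[t_0\omega^{-1},\,t_0],&t_0\ge\omega^2,\\ [t_0\omega^{-4},\,t_0\omega^{-3}],&t_0<\omega^2.\end{cases}$$

This interval lies in $[\omega,\infty)$ or in $(0,1/\omega]$. On it, $\psi'$ has constant sign and

$$|\psi'|\ge\min\{\psi'(\omega),-\psi'(1/\omega)\}>0.$$

Let $j$ be the first index with $t_j\le\underline t$, and let $i<j$ be the last index before it with $t_i\ge\overline t$. The values $t_{i+1},\dots,t_{j-1}$ lie in the interval. By (15), the steps between them all move $t$ in the same direction, each by $\Omega(\alpha_l)$. The first and last step sizes of the run are at most $1$. Hence

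$$\sum_{l=i}^{j-1}\alpha_l=\mathcal O(1),\qquad t_i\ge\omega t_j.\tag{16}$$

*Step 2: the sum of the squared step lengths.* At each step,

$$\|v_+\|^2=\langle v+\alpha d_x,v+\alpha d_s\rangle,\qquad2\langle d_x,d_s\rangle=\|d\|^2-\|d_x\|^2-\|d_s\|^2.$$

Consequently

$$\alpha^2\big(\|d_x\|^2+\|d_s\|^2\big)=2\big(\|v\|^2-\|v_+\|^2\big)+2\alpha\langle v,d\rangle+\alpha^2\|d\|^2.$$

Both $v$ and $d$ are bounded. Summing over the run and using (16), we obtain

$$\sum_{l=i}^{j-1}\alpha_l^2\|d_s^{\,l}\|^2=\mathcal O(1).\tag{17}$$

*Step 3: the distance to be covered.* Let $\phi_l$ be the value of $\phi(S)$ at iterate $l$. By (10) and (16), $\phi_i-\phi_j=\Omega(\mu^{\sigma/2})$ for small $\epsilon$. On the other hand, Lemma 4 and (10) give

$$|\phi_{l+1}-\phi_l|=\frac{\alpha_l|\Delta S_{12}-\phi_l\Delta S_{22}|}{S_{22}+\alpha_l\Delta S_{22}}=\mathcal O\big(\mu^{1/2-\sigma/4}\big)\,\alpha_l\|d_s^{\,l}\|.$$

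By the Cauchy–Schwarz inequality and (17),

$$\mu^{\sigma/2}=\mathcal O\big(\mu^{1/2-\sigma/4}\sqrt{j-i}\big).$$

Thus $j-i=\Omega(\mu^{-(1-3\sigma/2)})$, and $\mu\asymp\epsilon$. □

**Lemma 15** *Consider a problem that is slow of order $\sigma$, and a polygonal line in $\bigcup_{\mu>0}\mathcal T_C(\mu)$ along which $y$ passes from $1$ to at most $\sqrt\epsilon$. The line has $\Omega(\epsilon^{-(1/2-3\sigma/4)})$ segments.*

*Proof* Choose a part of the line on which $y$ passes from $2\sqrt\epsilon$ to $\sqrt\epsilon$ and stays between these values. This part lies in $\mathcal T_{4C^2}(\epsilon)$. By (10), $X_{11}\asymp\epsilon^{\sigma/2}$ on it, and $\phi$ changes by $\Omega(\epsilon^{\sigma/2})$ between its ends.

Let $(X,S)$ and $(X',S')$ be the $\mathbb S^2$-components at the ends of one of its segments. The midpoint also lies in $\mathcal T_{4C^2}(\epsilon)$, so

$$\langle X,S'\rangle\le\langle X+X',S+S'\rangle=\mathcal O(\epsilon).$$

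Apply (8) to $(X,S)$ and to $(X,S')$. Both $\phi(S)$ and $\phi(S')$ are then within $\mathcal O(\sqrt{\epsilon/X_{11}})$ of $-X_{12}/X_{11}$. Hence each segment changes $\phi$ by $\mathcal O(\epsilon^{1/2-\sigma/4})$, and the bound follows. □

## 7 Iteration Complexity

The values of $\mu$ in the algorithm form a geometric sequence with $\mathcal O(\log\frac1\epsilon)$ terms, the last of which has order $\epsilon$. In the following theorems, $\psi$ is any function satisfying (7). The parameters $0<\theta<1$, $\tau>0$ and $C>1$ are arbitrary and fixed, and $\epsilon\to0$.

**Theorem 16** *Let $M$ be GUS and $q\in\mathcal J$.*

(i) *The algorithm with exact line search stops after $\mathcal O(\epsilon^{-N})$ iterations, for some $N$ depending on the problem and the parameters.*

(ii) *$L_C(\epsilon)=\mathcal O(\epsilon^{-\gamma})$ for some $\gamma<\frac12$ depending on the problem.*

*Proof* (i) Take a neighborhood (6) that contains the iterates, and let $G(\mu)$ be the maximum of $\|(I+\overline M)^{-1}\|$ over it. By Lemma 3(i) and compactness, $G$ is bounded on compact subintervals of $(0,\mu^0]$. It is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially [5, Proposition 2.6.1]. Hence $\|d_x\|^2+\|d_s\|^2=\mathcal O(\mu^{-N})$ for some $N>0$. Apply Lemma 10 and sum over $\mu$.

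(ii) The coordinates of the $\mu$-center are bounded semialgebraic functions of $\mu\in(0,1]$. Near $0$ they are therefore given by convergent Puiseux series [5]. Termwise differentiation gives $\|\dot x\|+\|\dot s\|=\mathcal O(\mu^{1/m})$ for some integer $m\ge3$. By (13), $\ell(\mu)=\mathcal O(\mu^{1/m-1/2})$. Lemma 11 proves the claim with $\gamma=\frac12-\frac1m$. □

**Theorem 17** *Let $\mathcal K$ be a symmetric cone.*

(i) *Suppose that $\mathcal K$ is an orthant or a single second-order cone. For every GUS map $M$ and every $q$, the algorithm with exact line search needs $\mathcal O(\log\frac1\epsilon)$ iterations, and $L_C(\epsilon)=\mathcal O(\log\frac1\epsilon)$.*

(ii) *In every other case, $(\mathrm P_{\mathcal K})$ is a GUS problem over $\mathcal K$. On this problem the algorithm, started at the $\mu^0$-center, needs $\Omega(\epsilon^{-1/4})$ iterations for every choice of admissible step sizes. Moreover, $L_C(\epsilon)=\Omega(\epsilon^{-1/8})$.*

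*Proof* Part (i) follows from Lemmas 10, 11 and 12.

In part (ii), $r\ge3$ and $\mathcal K$ is not an orthant, so Lemma 8 applies. The centers of the restriction to $\mathcal J'$ are centers of $(\mathrm P_{\mathcal K})$. By uniqueness, the central path lies in $\mathcal J'\times\mathcal J'$.

If $x,s\in\mathcal J'$, then $w$, $v$ and $\psi'(v)$ also belong to $\mathcal J'$. The direction of the restricted problem then solves (4), and by uniqueness it is the direction of the full problem. Thus the algorithm runs exactly as on the restriction. Lemmas 9 and 14 give the first bound.

A general polygonal line need not stay in $\mathcal J'$, so we project it. Let $\Pi$ be the orthogonal projection onto $\mathcal J'$. By self-duality, $\Pi$ maps $\operatorname{int}\mathcal K$ into the interior of the cone of $\mathcal J'$. It commutes with $M$ and fixes $q$.

Let $(x,s)\in\mathcal N_C(\mu)$. Then $(\Pi x,\Pi s)$ is strictly feasible for the restriction. Since $s-\Pi s=x-\Pi x$,

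$$y^2\le\langle\Pi x,\Pi s\rangle=\langle x,s\rangle-\|x-\Pi x\|^2\le\langle x,s\rangle\le rC\mu.$$

Moreover, (6) and the Cauchy–Schwarz inequality give

$$y=\langle s,e_3\rangle\ge\frac\mu C\langle x^{-1},e_3\rangle\ge\frac\mu{C\langle x,e_3\rangle}=\frac\mu{Cy}.$$

Hence the projected line lies in $\bigcup_\mu\mathcal T_{rC}(\mu)$. It starts with $y=1$ and ends with $y\le\sqrt\epsilon$. Lemmas 9 and 15 give the second bound. □

**Theorem 18** *Let $k\ge1$ and $\gamma_k=1-3/2^{k+1}$. On the GUS problem $(\mathrm P_k)$, from every starting point of the algorithm:*

(i) *every choice of admissible step sizes needs $\Omega(\epsilon^{-\gamma_k})$ iterations;*

(ii) *exact line search needs $\Theta(\epsilon^{-\gamma_k})$ iterations.*

*Furthermore, $L_C(\epsilon)=\Theta(\epsilon^{-\gamma_k/2})$.*

*Proof* The lower bounds follow from Lemmas 7, 14 and 15 with $\sigma=2^{-k}$. For the upper bounds, use Lemma 13 with $d=-\psi'(v)$ in Lemma 10, and with $d=e$ in Lemma 11. □

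Since $\gamma_k\to1$, Theorems 16(ii) and 18 give the following.

**Corollary 19** *The least $\gamma$ such that $L_C(\epsilon)=\mathcal O(\epsilon^{-\gamma})$ for every GUS problem over every symmetric cone is $\gamma=\frac12$.*

*Example 1* The problem $(\mathrm P_1)$ has four variables:

$$x=\left(y,\begin{pmatrix}a&b\\b&c\end{pmatrix}\right),\qquad s=\left(y,\begin{pmatrix}-2b-y&a+b\\a+b&1+c\end{pmatrix}\right).$$

On its central path, $y=\mu^{1/2}$ and $a\sim\mu^{1/4}$. Table 1 lists the exact orders given by Theorem 18. In each row, the order of the number of iterations is the square of the order of the optimal number of segments.

**Table 1** Orders of growth for $(\mathrm P_k)$

| $k$ | Dimension | Rank | Iterations with exact line search | $L_C(\epsilon)$ |
|---|---|---|---|---|
| 1 | 4 | 3 | $\epsilon^{-1/4}$ | $\epsilon^{-1/8}$ |
| 2 | 7 | 5 | $\epsilon^{-5/8}$ | $\epsilon^{-5/16}$ |
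| 3 | 10 | 7 | $\epsilon^{-13/16}$ | $\epsilon^{-13/32}$ |

## 8 Conclusion

Global unique solvability makes the generic algorithm well defined on every symmetric cone. It guarantees a logarithmic iteration bound exactly on orthants and single second-order cones. On every other cone, the number of iterations can be exponential in the number of digits of accuracy, whichever kernel function and admissible step sizes are used.

The lower bounds concern path following and not the hardness of the problems, whose solution $x=0$ is evident. They do not cover curved steps, or steps longer than $1$ that leave the neighborhood between their end points. Two questions remain open: whether the exponent $N$ in Theorem 16 can exceed $1$, and whether a slow GUS problem can have a strictly complementary solution.

## References

1. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**, 140–178 (2018)
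2. Allamigeon, X., Dadush, D., Loho, G., Natura, B., Végh, L.A.: Interior point methods are not worse than simplex. In: Proc. 63rd IEEE FOCS, 267–277 (2022)
3. Baes, M.: Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras. Linear Algebra Appl. **422**, 664–700 (2007)
4. Bai, Y.Q., El Ghami, M., Roos, C.: A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. SIAM J. Optim. **15**, 101–128 (2004)
5. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
6. Chua, C.B., Yi, P.: A continuation method for nonlinear complementarity problems over symmetric cones. SIAM J. Optim. **20**, 2560–2583 (2010)
7. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, New York (1994)
8. Faybusovich, L.: A Jordan-algebraic approach to potential-reduction algorithms. Math. Z. **239**, 117–129 (2002)
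9. Gowda, M.S., Song, Y.: On semidefinite linear complementarity problems. Math. Program. **88**, 575–587 (2000)
10. Gowda, M.S., Sznajder, R., Tao, J.: Some P-properties for linear transformations on Euclidean Jordan algebras. Linear Algebra Appl. **393**, 203–232 (2004)
11. Kheirfam, B.: A generic interior-point algorithm for monotone symmetric cone linear complementarity problems based on a new kernel function. J. Math. Model. Algor. **13**, 471–491 (2014)
12. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science 538. Springer, Berlin (1991)
13. Lesaja, G., Roos, C.: Unified analysis of kernel-based interior-point methods for $P_*(\kappa)$-linear complementarity problems. SIAM J. Optim. **20**, 3014–3039 (2010)
14. Lesaja, G., Roos, C.: Kernel-based interior-point methods for monotone linear complementarity problems over symmetric cones. J. Optim. Theory Appl. **150**, 444–474 (2011)
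15. Lesaja, G., Wang, G.Q., Zhu, D.T.: Interior-point methods for Cartesian $P_*(\kappa)$-linear complementarity problems over symmetric cones based on the eligible kernel functions. Optim. Methods Softw. **27**, 827–843 (2012)
16. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
17. Nesterov, Y.E., Todd, M.J.: On the Riemannian geometry defined by self-concordant barriers and interior-point methods. Found. Comput. Math. **2**, 333–361 (2002)
18. Peng, J., Roos, C., Terlaky, T.: Self-regular functions and new search directions for linear and semidefinite optimization. Math. Program. **93**, 129–171 (2002)
19. Samelson, H., Thrall, R.M., Wesler, O.: A partition theorem for Euclidean $n$-space. Proc. Amer. Math. Soc. **9**, 805–807 (1958)
20. Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. **10**, 1228–1248 (2000)
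21. Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
22. Vieira, M.V.C.: Jordan algebraic approach to symmetric optimization. PhD thesis, Delft University of Technology (2007)
23. Yang, W.H., Yuan, X.: The GUS-property of second-order cone linear complementarity problems. Math. Program. **141**, 295–317 (2013)
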